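# ON CONSTRAINT QUALIFICATIONS AND MESH TOPOLOGY FOR DISCRETIZED OPTIMAL CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discretized optimal control problems with bounds on states and controls, in which the state equation obeys a discrete maximum principle and each control acts on one node. We determine the meshes on which the Karush–Kuhn–Tucker constraint qualifications hold at every feasible point, for every such equation and all bounds. They are the meshes without a *crossing*, that is, without two systems of disjoint paths of opposite parity from the same controls to the same constrained states. On these meshes a nonempty feasible set is contractible. Moreover, for nonnegativity bounds, three interior–point Newton algorithms have bounded steps on bounded sets where the reduced Hessian is uniformly positive definite. On any other mesh, one state equation violates all of these properties. For symmetric meshes, crossings can be detected with two paths, and hence in polynomial time. If the mesh is also 2–connected and no constrained node carries a control, the absence of crossings is equivalent to total nonnegativity of all control–to–state Jacobians in a fixed ordering. Under one more connectivity assumption, it is equivalent to planarity with controls and constraints on disjoint boundary arcs.

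**Keywords.** Nonlinear programming, optimal control, state constraints, constraint qualifications, M–matrices, disjoint paths, total positivity, interior–point algorithms.

**AMS subject classifications.** 49M37, 90C30, 90C46, 05C38, 15B48

**1. Introduction.** The subject of this paper is the problem

$$
\begin{aligned}
&\text{minimize} && f(y,u)\\
&\text{subject to} && C(y,u)=0,\\
& && \underline{x}_i\le x_i\le \overline{x}_i,\quad i\in T,
\end{aligned}
\tag{1.1}
$$

where $x=(y,u)\in\mathbb R^n$ and $-\infty\le\underline x_i<\overline x_i\le+\infty$. The state $y\in\mathbb R^m$ has one component for each node of a mesh, and the control $u$ has one for each node in a set $U$. The set $T$ indexes all the controls and the states at the nodes in a set $Y$.

Vicente [19] studied (1.1) with the bounds $x\ge0$. He observed that regularity must fail when the active bounds outnumber the controls, and he therefore worked with the weaker Karush–Kuhn–Tucker (KKT) constraint qualifications. He proved that they hold at a point if every nonzero feasible control direction moves every active state to first order [19, Proposition 2.1]. This hypothesis is restrictive. If there are at least two controls and one is inactive, the feasible control directions contain a half–plane, and any linear functional vanishes at a nonzero vector of it.

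We ask when the mesh alone guarantees the KKT constraint qualifications at *every* feasible point. We answer this question for state equations that satisfy a discrete maximum principle and have one control per control node (Assumptions 2.1). The necessary and sufficient condition is that the mesh have no crossing (Definition 2.1). The same condition characterizes several global properties, each required for all such equations. They include connectedness of the feasible set and the absence of infeasible stationary points in feasible problems (Theorem 4.1). The condition also decides whether the steps of the three interior–point Newton algorithms of [19] can blow up near the bounds while the reduced Hessian stays uniformly positive definite (Theorem 5.1). Table 1.1 shows what it means for several families of meshes.

TABLE 1.1

*Meshes without crossings. The precise statements are in Section 6.*

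| Mesh | Controls $U$ and constraints $Y$ | No crossing |
|---|---|---|
| arbitrary | one control | always |
| path or tree | arbitrary | always |
| drawn in a disc | on two disjoint boundary arcs | always |
| symmetric | both at every node | iff no cycle has length $\ge4$ |
| symmetric, 2–connected | disjoint, at least two of each | iff $\partial y_Y/\partial u$ is always totally nonnegative in some fixed ordering |

Multipliers for state–constrained problems are usually obtained from a linearized Slater condition at the unknown solution (see [6]), or for almost all perturbations of the data [18]. The constant rank condition of Janin [13] also gives multipliers, and it gives second–order conditions for each of them [1]. These results either impose a hypothesis near the solution or leave out exceptional data. Our criterion involves only the mesh and covers all the data in the class. Its local sufficiency is proved through constant rank.

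Several of our tools come from network theory. The expansion of minors over disjoint paths, and the total nonnegativity that follows for planar networks, are known; see [7], [11]. The converse statements in Section 6 appear to be new. One step there resembles an argument for rigid linkages [10, Lemma 2.8]. Earlier theorems of the type "for all data if and only if the graph avoids a configuration" include Duffin's on the directions of currents [9] and that of Brandenberg and Stursberg on nondegeneracy of linear potential flows [5]. In tame geometry, Basu, Gabrielov, and Vorobjov [2] relate matroids to sets that meet every coordinate cone in a connected set. Theorem 3.2 is in that spirit, although it uses none of their results.

Section 2 contains the assumptions and definitions. Sections 3 and 4 treat meshes without and with a crossing, respectively. Section 5 deals with the Newton steps and Section 6 with symmetric meshes. We close with a summary in Section 7.

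**2. Meshes, linkages, and optimality conditions.** A *mesh* is a directed graph on $V=\{1,\dots,m\}$, without loops or repeated arcs, together with nonempty sets $U,Y\subset V$ that may overlap. We put $d=|U|=n-m$. The vector of ones is $e$, the unit vectors are $e_i$, and $I_k$ is the identity of order $k$. An index set used as a subscript selects components of a vector or rows of a matrix. The Jacobian of $C$ is $J(x)=\begin{pmatrix}C_y(x)&C_u(x)\end{pmatrix}$, and $\ell(x,\lambda)=f(x)+\lambda^\top C(x)$. The function $f$ is always twice continuously differentiable.

We call $C:\mathbb R^n\to\mathbb R^m$ *admissible* if it satisfies the following conditions.

ASSUMPTIONS 2.1.

1. $C$ is twice continuously differentiable.
2. For all $x$ and $i\ne j$, the entry $C_y(x)_{ij}$ is negative if $j\to i$ is an arc, and zero otherwise.
3. For all $x$ and $j\in U$, the column of $C_u(x)$ belonging to $u_j$ is a negative multiple of $e_j$.
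4. There is a vector $w>0$ such that $C_y(x)w\ge e$ for all $x$, or such that $C_y(x)^\top w\ge e$ for all $x$.

A basic example is $Ly+\varphi(y)=Bu+g$, where $L$ is a nonsingular M–matrix, $\varphi$ is smooth, componentwise, and nondecreasing, and $B$ has the columns $e_j$, $j\in U$. Here $w=L^{-1}e$. This covers the standard finite difference schemes for monotone semilinear elliptic equations, and the implicit Euler scheme for their parabolic counterparts.

Under Assumptions 2.1, $C_y(x)$ is a nonsingular M–matrix. Its principal minors are therefore positive and its inverse is nonnegative [4, Chapter 6]. The last assumption bounds the inverse uniformly in $x$. By Hadamard's global inverse function theorem, the state equation has a unique solution $y(u)$ for every $u$. The map $\Phi(u)=(y(u),u)$ is twice continuously differentiable, and its Jacobian is $W(\Phi(u))$, where

$$
W(x)=\begin{pmatrix}-C_y(x)^{-1}C_u(x)\\ I_d\end{pmatrix}.
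\tag{2.1}
$$

We also call a constant $m\times n$ matrix *admissible* if it has the sign pattern above and its left block is a nonsingular M–matrix. Formula (2.1) associates with it a basis $W$ of its null space.

At a feasible point $x_*$, the *linearized cone* consists of the vectors $p$ with $J(x_*)p=0$, with $p_i\ge0$ at active lower bounds, and with $p_i\le0$ at active upper bounds. The *first–order KKT constraint qualification* asks that each such $p$ be the initial velocity of a continuously differentiable feasible arc from $x_*$. The *second–order KKT constraint qualification* concerns those $p$ that vanish on the active set. It asks for a twice continuously differentiable feasible arc with initial velocity $p$ along which the active bounds stay active.

A pair $(\lambda,z)$ is a *multiplier* at $x_*$ if $\nabla_x\ell(x_*,\lambda)=z$, where $z_i\ge0$ at active lower bounds, $z_i\le0$ at active upper bounds, and $z_i=0$ otherwise. By the Kuhn–Tucker theorem, a local minimizer that satisfies the first–order qualification has a multiplier. A multiplier satisfies the *second–order necessary condition* if

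$$
p^\top\nabla^2_{xx}\ell(x_*,\lambda)\,p\ge0
\tag{2.2}
$$

for all $p$ in the null space of $J(x_*)$ that vanish on the active set.

DEFINITION 2.1. *Let $\mathcal I\subset U$ and $\mathcal O\subset Y$ have $k\ge1$ nodes each. A linkage from $\mathcal I$ to $\mathcal O$ is a set of $k$ node–disjoint directed paths that start in $\mathcal I$ and end in $\mathcal O$. Paths with one node are allowed. The sign of a linkage is the sign of the bijection $\mathcal I\to\mathcal O$ that it induces, for fixed orderings of the two sets. A crossing of order $k$ is a pair of linkages from $\mathcal I$ to $\mathcal O$ with opposite signs.*

Whether two linkages form a crossing does not depend on the orderings. The following formula is a version of [7, Lemma 4.1]; see also [11]. We include its short proof.

LEMMA 2.1. *Let $K$ be nonsingular, with $K_{ij}=0$ unless $i=j$ or $j\to i$ is an arc. Then*

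$$
\det K\;\det\,(K^{-1})_{\mathcal O\mathcal I}
=\sum_P \operatorname{sign}(P)\Big(\prod_{j\to i\,\in P}(-K_{ij})\Big)\det K[P].
\tag{2.3}
$$

*The sum runs over the linkages from $\mathcal I$ to $\mathcal O$, and $K[P]$ is the principal submatrix on the nodes outside $P$. An empty determinant equals one.*

*Proof.* Let $\mathcal I=\{c_1,\dots,c_k\}$ and $\mathcal O=\{a_1,\dots,a_k\}$. We compare the coefficients of $t^k$ in

$$
\det\Big(K-t\sum_{j}e_{c_j}e_{a_j}^\top\Big)=\det K\;\det\big(I_k-t\,(K^{-1})_{\mathcal O\mathcal I}\big).
$$

On the right, the coefficient is $(-1)^k$ times the left side of (2.3). On the left, regard the added entries as new arcs $a_j\to c_j$ and expand over permutations. A term of degree $k$ uses all the new arcs. The cycles through them consist of these arcs and a linkage $P$, and the remaining nodes contribute $\det K[P]$. Each of these cycles contributes $-1$ times the product of its negated entries. Their number $N$ is the number of cycles of the permutation induced by $P$, so $(-1)^N=(-1)^k\operatorname{sign}(P)$. □

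**3. Meshes without crossings.** Throughout this section the mesh has no crossing and $C$ is admissible. Signs take values in $\{-,0,+\}$, and the sign of a vector is taken componentwise.

PROPOSITION 3.1. *Let $W$ and $\bar W$ come from two admissible matrices.*

1. *Corresponding minors of order $d$ of $W_T$ and $\bar W_T$ have the same sign.*
2. *Let $\mathcal Z\subset T$ index the states at $Y_0\subset Y$ and the controls at $U_0\subset U$. Then $\operatorname{rank}W_{\mathcal Z}$ equals $|U_0|$ plus the largest number of disjoint paths from $U\setminus U_0$ to $Y_0$.*
3. *The same sign vectors occur in the ranges of $W_T$ and $\bar W_T$.*

*Proof.* Let $K$ be the left block of an admissible matrix. All the terms in (2.3) are nonzero and have a common sign, which depends only on the mesh. So the mesh determines the sign of $\det(K^{-1})_{\mathcal O\mathcal I}$, and this minor is nonzero exactly when a linkage exists.

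A submatrix of $W_T$ of order $d$ consists of the state rows at some $\mathcal O$ and the control rows at some $U\setminus\mathcal I$, with $|\mathcal I|=|\mathcal O|$. Its determinant is $\det(K^{-1})_{\mathcal O\mathcal I}$ times a factor of fixed nonzero sign. This proves part 1. Part 2 follows from $\operatorname{rank}W_{\mathcal Z}=|U_0|+\operatorname{rank}(K^{-1})_{Y_0,\,U\setminus U_0}$.

Part 3 is a standard consequence of part 1. Every nonzero vector in a subspace is a sum of vectors of minimal support in that subspace, whose nonzero components have the same signs as its own [16]. A vector of minimal support in the range of $W_T$ vanishes on a set $\mathcal Z$ of $d-1$ independent rows. It is therefore a multiple of the vector with components

$$
\det\begin{pmatrix}W_{\mathcal Z}\\ W_i\end{pmatrix},\qquad i\in T.
$$

Replacing $W$ by $\bar W$ in each summand gives a vector in the range of $\bar W_T$ and preserves all signs. □

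A feasible point is *regular* if the gradients of the active constraints are linearly independent, or equivalently if the active rows of $W$ are. By part 2, this happens exactly when the active states can be reached from the inactive controls by disjoint paths. This refines the count in [19]. The results below hold whether or not the point is regular.

PROPOSITION 3.2. *Let $C(x)=0$.*

1. *If $J(x)p=0$, there is a twice continuously differentiable arc $x(t)$ with $x(0)=x$, $x'(0)=p$, and $C(x(t))=0$, along which $x_i(t)$ is constant for every $i\in T$ with $p_i=0$.*
2. *If $C(\bar x)=0$, there is a vector $p$ with $J(x)p=0$ and $\operatorname{sign}p_T=\operatorname{sign}(\bar x-x)_T$.*

*Proof.* Let $\mathcal Z=\{i\in T:p_i=0\}$, and let $\mathcal Z_0\subset\mathcal Z$ index a maximal independent set of rows of $W(x)_{\mathcal Z}$. The implicit function theorem gives a twice continuously differentiable curve $u(t)$ through $u$, with velocity $p_u$, on which $\Phi_{\mathcal Z_0}$ is constant. By Proposition 3.1, the rank of $W_{\mathcal Z}$ is constant. So, for small $t$, the rows in $\mathcal Z_0$ still span those in $\mathcal Z$. Hence $\Phi_{\mathcal Z}(u(t))$ is constant, and we take $x(t)=\Phi(u(t))$.

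For part 2, let $\bar J=\int_0^1J(x+t(\bar x-x))\,dt$. Averaging preserves the sign pattern and the inequality in Assumptions 2.1, so $\bar J$ is admissible. Since $\bar J(\bar x-x)=0$, the vector $\bar x-x$ lies in the range of the corresponding $\bar W$. Now apply part 3 of Proposition 3.1. □

The local consequences follow by the usual constant rank argument [1], [13].

THEOREM 3.1. *Let the mesh have no crossing and let $C$ be admissible. For all bounds, both KKT constraint qualifications hold at every feasible point of (1.1). Every local minimizer has a multiplier. Each of its multipliers $(\lambda,z)$ satisfies (2.2) for all $p$ in the linearized cone with $z_ip_i=0$ for all $i$.*

*Proof.* Let $p$ be in the linearized cone at $x_*$ and take the arc of Proposition 3.2. Active bounds with $p_i=0$ stay active, and the other active bounds become inactive for small $t>0$. This proves both qualifications, and hence the existence of multipliers.

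If $z_ip_i=0$ for all $i$, then $f$ agrees along the arc with $\ell(x,\lambda)-z^\top(x-x_*)$, whose gradient vanishes at $x_*$. Thus

$$
f(x(t))=f(x_*)+\tfrac12t^2\,p^\top\nabla^2_{xx}\ell(x_*,\lambda)p+o(t^2),
$$

and (2.2) holds at a local minimizer. □

For the global consequences, we measure the violation of the bounds in the reduced problem by the continuously differentiable function

$$
\rho(u)=\tfrac12\sum_{i\in T}\operatorname{dist}\big(\Phi_i(u),[\underline x_i,\overline x_i]\big)^2 .
$$

A *minimax objective* is a function $\max_{i\in\mathcal S}\psi_i(x_i)$, where $\emptyset\ne\mathcal S\subset T$ and each $\psi_i:\mathbb R\to\mathbb R$ is convex. Tracking a target on $Y$ in the maximum norm is an example.

THEOREM 3.2. *Let the mesh have no crossing, let $C$ be admissible, and let (1.1) be feasible.*

1. *Every stationary point of $\rho$ gives a feasible point.*
2. *Every local minimizer of a minimax objective over the feasible set is a global minimizer.*
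3. *The feasible set is contractible.*

*Proof.* Let $\bar x=\Phi(\bar u)$ be feasible and let $x=\Phi(u)$ be infeasible. Let $r\neq0$ be the difference between $x$ and its projection onto the bounds, so that $\nabla\rho(u)=W(x)^\top r$. Whenever $r_i\ne0$, we have $r_i(\bar x_i-x_i)<0$. The vector $p$ in part 2 of Proposition 3.2 therefore satisfies $\nabla\rho(u)^\top p_u=r^\top p<0$. This proves part 1.

Next let $x$ and $\bar x$ be feasible, with a strictly smaller minimax objective at $\bar x$. Combining the two parts of Proposition 3.2, we obtain an arc such that, for small $t>0$,

$$
x_i(t)=(1-\theta_i)x_i+\theta_i\bar x_i\quad\text{with}\quad\theta_i=\theta_i(t)\in(0,1),\qquad i\in T.
$$

These points are feasible. By convexity, every $\psi_i(x_i(t))$ is strictly below the objective value at $x$. This proves part 2.

For part 3, fix a feasible $\bar u$. We construct a continuously differentiable vector field $\xi$ on $\mathbb R^d\setminus\{\bar u\}$ and continuous functions $\theta_i\ge0$ such that

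$$
\nabla\Phi_i(u)^\top\xi(u)=\theta_i(u)\big(\Phi_i(\bar u)-\Phi_i(u)\big)\quad(i\in T),
\qquad(\bar u-u)^\top\xi(u)>0 .
\tag{3.1}
$$

Given $u^0\ne\bar u$, take $p$ from part 2 of Proposition 3.2 for the points $\Phi(u^0)$ and $\Phi(\bar u)$. Let $\mathcal Z=\{i\in T:p_i=0\}$, and let $\Pi(u)$ be the orthogonal projector onto the null space of $W(\Phi(u))_{\mathcal Z}$. This projector is continuously differentiable because the rank is constant.

Near $u^0$, the field $\Pi(u)p_u$ satisfies the equations in (3.1) with $\theta_i=0$ for $i\in\mathcal Z$ and $\theta_i>0$ otherwise. It also satisfies the inequality, since $T$ contains all the controls. Conditions (3.1) are preserved by convex combinations, so a partition of unity gives a global field. After multiplying it by $\|u-\bar u\|(1+\|\xi\|^2)^{-1/2}$, we may assume that $\|\xi(u)\|\le\|u-\bar u\|$.

Along the flow of $\xi$, the distance to $\bar u$ decreases, and at time $t$ it is at least $\exp(-t)$ times its initial value. So the flow exists for all $t\ge0$. By (3.1), each $\Phi_i(u(t))$, $i\in T$, stays between $\Phi_i(u(0))$ and $\Phi_i(\bar u)$. Hence feasibility is preserved. On each compact annulus around $\bar u$, the distance decreases at a rate bounded away from zero. Thus $u(t)\to\bar u$ uniformly on bounded sets. Keeping $\bar u$ fixed and mapping $[0,\infty]$ onto $[0,1]$, we obtain a contraction of the feasible controls. The map $\Phi$ carries it to the feasible set. □

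**4. Meshes with a crossing.** We now show that each conclusion of Section 3 requires the absence of crossings. Consider the following properties of a state equation $C$.

- **P1.** For all bounds, both KKT constraint qualifications hold at every feasible point.
- **P2.** For all bounds and all $f$, every local minimizer has a multiplier.
- **P3.** For the bounds $x_T\ge0$ and all $f$, every multiplier at a local minimizer satisfies the second–order necessary condition.
- **P4.** For all bounds, the feasible set is empty or connected.
- **P5.** For all bounds for which (1.1) is feasible, $\rho$ vanishes at each of its stationary points.
- **P6.** For all bounds, every local minimizer of a minimax objective over the feasible set is global.

The first step is to find an admissible matrix at which a minor vanishes to first order exactly.

LEMMA 4.1. *Suppose that the mesh has a crossing. Then there are an admissible matrix $J_*=\begin{pmatrix}L&-B\end{pmatrix}$ with $Le=e$, an arc $j_0\to i_0$, a set $\mathcal A\subset T$ with $d$ elements, and vectors $v\in\mathbb R^m$ and $p\in\mathbb R^n$ with the following properties, where $h=e_{i_0}-e_{j_0}$.*

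1. *$v_{i_0}=1$, and $r=J_*^\top v$ is nonzero and vanishes outside $\mathcal A$.*
2. *$h^\top p_y=1$, and $p$ spans $\{\xi:J_*\xi=0,\ \xi_{\mathcal A}=0\}$.*

*Proof.* Let the crossing go from $\mathcal I$ to $\mathcal O$, and let $B$ have the columns $e_j$, $j\in U$. For arc weights $\omega\ge0$, put

$$
L(\omega)=I_m+\sum_{j\to i}\omega_{ij}\,e_i(e_i-e_j)^\top,\qquad
\Delta(\omega)=\det L(\omega)\,\det\big(L(\omega)^{-1}\big)_{\mathcal O\mathcal I}.
$$

Since $L(\omega)e=e$, the matrix $L(\omega)$ is a nonsingular M–matrix. By Jacobi's identity, $\Delta$ is a minor of $L(\omega)$ up to a fixed sign. Each weight enters through a matrix of rank one, so $\Delta$ is affine in each weight separately.

If $\omega$ is the indicator of the arcs of a linkage $P$ from $\mathcal I$ to $\mathcal O$, only $P$ contributes to (2.3), and $\Delta(\omega)$ has the sign of $P$. By continuity, there are strictly positive weights $\omega^\pm$ with $\Delta(\omega^+)>0>\Delta(\omega^-)$. Move from $\omega^+$ to $\omega^-$ one coordinate at a time, and stop at the first zero of $\Delta$. This gives $\omega>0$ and an arc $j_0\to i_0$ with

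$$
\Delta(\omega)=0,\qquad \frac{\partial\Delta}{\partial\omega_{i_0j_0}}(\omega)\ne0 .
$$

Let $L=L(\omega)$ and $M=(L^{-1})_{\mathcal O\mathcal I}$. Then $\det M=0$ and

$$
0\ne\frac{\partial\det M}{\partial\omega_{i_0j_0}}
=-\big((L^{-\top}h)_{\mathcal I}\big)^\top\operatorname{adj}(M)\,(L^{-1}e_{i_0})_{\mathcal O}.
\tag{4.1}
$$

So $M$ has corank one, and $\operatorname{adj}(M)=q\nu^\top$ with $Mq=0$ and $M^\top\nu=0$. Extend $q$ to $U$ and $\nu$ to $V$ by zeros, and set $p=(L^{-1}Bq,q)$ and $v=L^{-\top}\nu$. By (4.1), $(h^\top p_y)\,v_{i_0}\ne0$. We rescale $q$ and $\nu$ to make both factors equal to one.

Let $\mathcal A$ index the states at $\mathcal O$ and the controls at $U\setminus\mathcal I$. We have $r=(\nu,-B^\top v)$ and $v_{\mathcal I}=M^\top\nu_{\mathcal O}=0$, which gives part 1. A null vector of $J_*$ vanishes on $\mathcal A$ exactly when its control part is supported on $\mathcal I$ and lies in the null space of $M$. This gives part 2. □

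THEOREM 4.1. *If the mesh has no crossing, every admissible $C$ has the properties P1–P6. If the mesh has a crossing, there is an admissible $C$, with a single nonlinear term, that has none of them.*

*Proof.* The first statement follows from Theorems 3.1 and 3.2. For the second, we use the objects of Lemma 4.1. Let $x_*$ vanish on $\mathcal A$ and exceed $\|p\|_\infty$ in all other components. Define

$$
t(x)=h^\top(y-y_*),\qquad
\gamma(t)=\varepsilon\,\frac{t^2(1-t)}{1+t^4},\qquad
C(x)=J_*(x-x_*)+\gamma(t(x))\,e_{i_0},
\tag{4.2}
$$

where $\varepsilon>0$ is so small that $\sup|\gamma'|<\omega_{i_0j_0}$. Then $C_y(x)$ is the matrix $L(\omega)$ with the weight $\omega_{i_0j_0}$ replaced by the positive number $\omega_{i_0j_0}+\gamma'(t(x))$. So $C$ is admissible with $w=e$. Moreover $C(x_*)=0$, $J(x_*)=J_*$, and

$$
v^\top C(x)=r^\top(x-x_*)+\gamma(t(x)).
\tag{4.3}
$$

We need a second solution of the state equation. The null space of $J_*$ has dimension $d$ and is orthogonal to $r$. By Lemma 4.1, restriction to $\mathcal A$ has a one–dimensional kernel on this space, so it maps the space onto the hyperplane orthogonal to $r_{\mathcal A}$. Put $\delta=-\gamma(2)/\|r\|^2>0$ and $\xi^0=(-\gamma(2)L^{-1}e_{i_0},0)$. Then $r^\top\xi^0=\delta\|r\|^2$, so $(\delta r-\xi^0)_{\mathcal A}$ lies in this hyperplane. Adding to $x_*+\xi^0$ a suitable null vector of $J_*$, and then a multiple of $p$, we obtain a point $\hat x$ with

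$$
C(\hat x)=0,\qquad(\hat x-x_*)_{\mathcal A}=\delta r_{\mathcal A},\qquad t(\hat x)=2 .
$$

Let $\mathcal R\subset\mathcal A$ be the support of $r$. In each case below, the bounds that are not mentioned are infinite.

*Failure of P1, P2, and P4.* Impose the bounds $r_i(x-x_*)_i\ge0$, $i\in\mathcal R$. Both $x_*$ and $\hat x$ are feasible. By (4.3), every feasible point has $\gamma(t(x))\le0$, which means $t(x)=0$ or $t(x)\ge1$. So the feasible set is disconnected, and $x_*$ is a global minimizer of $f(x)=t(x)$. A multiplier would give

$$
1=\nabla f(x_*)^\top p=z^\top p-\lambda^\top J_*p=0 .
$$

Hence there is none, and the first–order qualification fails.

*Failure of P3.* Impose $x_T\ge0$ and let $f(x)=\sum_{i\in\mathcal A}(1+|r_i|)x_i$. Then $x_*$ is a global minimizer with active set $\mathcal A$. The pair $\lambda=-v$, $z=\nabla f-r$ is a multiplier, and it is even strictly complementary. By (4.3),

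$$
p^\top\nabla^2_{xx}\ell(x_*,\lambda)p=-\gamma''(0)=-2\varepsilon<0 .
$$

*Failure of P5.* Impose $r_i(x-\hat x)_i\ge0$, $i\in\mathcal R$, so that $\hat x$ is feasible. These bounds imply $r^\top(x-\hat x)\ge0$. On the other hand, (4.3) shows that solutions of the state equation with $t(x)<1$ satisfy $r^\top(x-\hat x)\le-\delta\|r\|^2$. Therefore $\rho\ge\frac12\delta^2\|r\|^2$ near $u_*$, with equality at $u_*$. So $u_*$ is a local minimizer of $\rho$ with $\rho(u_*)>0$.

*Failure of P6.* Impose no bounds, and minimize $\max_{i\in\mathcal R}r_i(x_*-x)_i$. At solutions of the state equation near $x_*$, these terms add up to $\gamma(t(x))\ge0$. So $x_*$ is a local minimizer with value zero. The value at $\hat x$ is negative. □

REMARK 4.1. *With the bounds $x_T\ge0$ alone, local minimizers have multipliers on every mesh. A state that no path from $U$ reaches does not depend on $u$, and all other components of $W(x)e$ are positive. After the constant constraints are dropped, the reduced problem satisfies the Mangasarian–Fromovitz condition. A crossing is therefore felt at second order for nonnegativity bounds, but already at first order once upper bounds are allowed.*

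The nonlinearity in (4.2) is built for the proof. The same failure occurs for a standard equation.

EXAMPLE 4.1. Discretize $-\Delta y+y^3=g$ by the five–point formula on a $3\times3$ grid of interior nodes, with unit mesh size and zero boundary values. Let $g_{11}=u_1$, $g_{33}=u_2$, $g_{13}=143$, $g_{31}=-143$, and $g=0$ elsewhere. Impose $y_{13}\ge5$ and $y_{31}\le-5$. The four corners give a crossing. With the nodal values arranged as matrices, let

$$
y_*=\begin{pmatrix}0&1&5\\-1&0&1\\-5&-1&0\end{pmatrix},\qquad
p_y=\begin{pmatrix}7&1&0\\1&0&-1\\0&-1&-7\end{pmatrix}.
$$

The point $(y_*,0)$ is feasible, and we claim that it is the only feasible point. With $\chi(s)=4s+s^3$, the equations at the four midside nodes give

$$
\chi(y_{12})+\chi(y_{23})-2y_{13}=\chi(y_{21})+\chi(y_{32})-2y_{31}.
\tag{4.4}
$$

By the equation at the node $(1,3)$, the mean $s$ of $y_{12}$ and $y_{23}$ is at least $1+2(y_{13}-5)$. So the left side of (4.4) equals

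$$
2\chi(s)+\tfrac32s(y_{12}-y_{23})^2-2y_{13}\ \ge\ 14(y_{13}-5)+\tfrac32(y_{12}-y_{23})^2\ \ge\ 0 .
$$

By odd symmetry, the right side is nonpositive. Both sides vanish, which fixes the six off–diagonal values. The equations at the center, at the midside nodes, and at the control nodes then give $y=y_*$ and $u=0$.

The vector $p_y$, together with $p_u=(26,-26)$, solves the linearized state equation and vanishes on the active set. Hence the problem of minimizing $u_1$ has no multiplier.

**5. Interior–point Newton steps.** In this section the bounds are $x_T\ge0$. Let $x_T>0$, let $z\ge0$ vanish outside $T$, and let

$$
0\le\mu\le\min_{i\in T}x_iz_i .
\tag{5.1}
$$

Let $G$ be the diagonal matrix with entries $z_i/x_i$ on $T$, and let $x^{-1}$ be the vector with entries $1/x_i$ on $T$. Both are zero outside $T$. With $H=\nabla^2_{xx}\ell(x,\lambda)$ and $W=W(x)$, consider the step

$$
s=s^{\mathsf n}+Ws_u,\qquad
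s^{\mathsf n}=\begin{pmatrix}-C_y(x)^{-1}C(x)\\0\end{pmatrix},\qquad
W^\top\big((H+G)s+\nabla f(x)-\mu x^{-1}\big)=0 .
\tag{5.2}
$$

For $Y=V$, this covers the three algorithms of [19]; see equations (4.10), (5.7), and (5.15) there. In the affine–scaling algorithm, $z_T$ is the positive part of $\nabla_x\ell(x,\lambda)_T$ and $\mu=0$. In the primal–dual algorithm, $\lambda$ and $z$ are independent variables. In the reduced primal–dual algorithm, $\lambda=-C_y(x)^{-\top}(\nabla_yf(x)-z_y)$.

The matrix $W^\top(H+G)W$ can become arbitrarily ill–conditioned near the bounds. The next theorem shows when this can affect the size of the step.

THEOREM 5.1.

1. *Let the mesh have no crossing and let $C$ be admissible. Let $\mathcal K$ be a bounded set of pairs $(x,\lambda)$ with $x_T>0$ on which $W^\top HW$ is uniformly positive definite. Then the step (5.2) is bounded uniformly over $\mathcal K$, over all $z$ as above, and over all $\mu$ satisfying (5.1).*
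2. *Let the mesh have a crossing. Then there are an admissible $C$, a convex quadratic $f$, and a bounded sequence of triples $(x,\lambda,z)$ with $W^\top HW=I_d$, along which $\|s\|\to\infty$ for any choice of $\mu$ in (5.1). Each triple is a valid starting point for all three algorithms.*

*Proof.* By (5.1), $\mu x^{-1}=Gc$ for a vector $c$ that vanishes outside $T$ and satisfies $0\le c_T\le x_T$. With $R=W^\top HW$ and $N=W^\top GW$, we have

$$
s_u=-(R+N)^{-1}W^\top(Hs^{\mathsf n}+\nabla f)+(R+N)^{-1}W^\top G(c-s^{\mathsf n}).
$$

Since $N$ is positive semidefinite, $(R+N)^{-1}$ is bounded, and so is the first term. Furthermore,

$$
(R+N)^{-1}=\big(I_d+(R+N)^{-1}(I_d-R)\big)(I_d+N)^{-1}.
$$

It remains to bound $(I_d+N)^{-1}W^\top G(c-s^{\mathsf n})$. This vector minimizes

$$
\|q\|^2+\sum_{i\in T}G_{ii}\big(W_iq-(c-s^{\mathsf n})_i\big)^2
$$

over $q$. The solution of a weighted least squares problem of full column rank is a convex combination of the solutions of its nonsingular square subsystems [3]. The rows of $I_d$ are rows of $W_T$, so here each such subsystem has as its matrix a submatrix of $W(x)_T$ of order $d$, up to the order of the rows. By Proposition 3.1, this submatrix is nonsingular at every point of $\mathbb R^n$. Its inverse is therefore bounded on bounded sets, and part 1 follows.

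For part 2, take $C$ and $x_*$ from (4.2), and let

$$
f(x)=\sum_{i\in T}x_i+\tfrac12\|u\|^2,\qquad\lambda=0,\qquad z=\nabla f(x).
$$

For $x_T>0$ we have $z_T\ge e$ and $W^\top HW=I_d$, and the relations required by all three algorithms hold.

Fix $t\in(0,1)$ with $\gamma'(t)\ne0$, and let $\bar x=x_*+tp$. This point vanishes on $\mathcal A$ and is positive elsewhere. We claim that the square matrix $W(\bar x)_{\mathcal A}$ is nonsingular. If $J(\bar x)\xi=0$ and $\xi_{\mathcal A}=0$, then differentiating (4.3) gives $h^\top\xi_y=0$. Hence $J_*\xi=0$, and Lemma 4.1 gives $\xi=0$.

Now obtain $x$ from $\bar x$ by setting the components in $\mathcal A$ equal to $\beta>0$. Suppose that the steps converge to some $\bar s$ along a sequence $\beta\to0$. The vector $\mu x^{-1}$ is bounded by $z$, and the entries of $G$ outside $\mathcal A$ are bounded. Multiplying the last equation in (5.2) by $\beta$ and passing to the limit, we get

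$$
\big(W(\bar x)_{\mathcal A}\big)^\top\operatorname{diag}\big(\nabla f(\bar x)_{\mathcal A}\big)\,\bar s_{\mathcal A}=0 .
$$

So $\bar s_{\mathcal A}=0$. The equation $v^\top(C(\bar x)+J(\bar x)\bar s)=0$ then reads $\gamma(t)+\gamma'(t)h^\top\bar s_y=0$. Consequently,

$$
\liminf_{\beta\to0}\ \inf_\mu\|s\|\ \ge\ \frac{\gamma(t)}{\sqrt2\,|\gamma'(t)|}.
$$

The right side tends to infinity as $t$ approaches a maximizer of $\gamma$ in $(0,1)$. Choosing $\beta$ small enough for each $t$ completes the proof. □

**6. Symmetric meshes.** A mesh is *symmetric* if the reverse of each arc is an arc, as for the usual discretizations of diffusion operators. We then treat it as an undirected graph. On such a mesh, crossings of high order need not be examined.

THEOREM 6.1. *Suppose that a symmetric mesh has two linkages from $\mathcal I$ to $\mathcal O$ that induce different bijections. Then it has a crossing of order two, and it has a cycle of length at least four.*

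*Proof.* Call the linkages $P$ and $Q$. We allow multigraphs and use induction on the total number of nodes and edges, looking for a crossing with its ends in $\mathcal I$ and $\mathcal O$. Both conclusions lift from a graph obtained by deletions and contractions to the original graph. So we are done whenever one of the following reductions applies.

- A node of $\mathcal I\cap\mathcal O$ is a one–node path in both linkages. Delete it.
- Delete a node or an edge that neither linkage uses.
- Contract an edge that both linkages use.
- If a node lies on only one linkage, contract an edge of that linkage at this node.

Each reduction leaves two linkages with the same ends and different bijections. We may therefore assume that $\mathcal I\cap\mathcal O=\emptyset$, that $P$ and $Q$ share no edge, and that each of them covers all the nodes.

We may also assume that no edge of $Q$ joins two nodes of the same path of $P$. Such an edge could be used as a shortcut in $P$. This would preserve the bijection and leave an edge of the old $P$ unused, and that edge could be deleted.

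Let $P_j$ be the path of $P$ from $c_j$ to $a_j$. The first edge of the path of $Q$ starting at $c_j$ leads to a node $v_j$ on some $P_{\pi(j)}$. We have $\pi(j)\ne j$ by the last assumption, and $v_j\ne c_{\pi(j)}$ because the paths of $Q$ are disjoint. The map $\pi$ has a cycle, which we number $1\to2\to\dots\to l\to1$, with $l\ge2$.

Now consider two new paths. The first goes from $c_1$ to $v_1$ and then forward along $P_2$ to $a_2$. The second goes from $c_2$ to $v_2$. For $j=3,\dots,l$ in turn, it goes backward along $P_j$ from $v_{j-1}$ to $c_j$ and then to $v_j$. Finally, it goes forward along $P_1$ from $v_l$ to $a_1$. These two paths are disjoint, and together with $P_1,P_2$ they form a crossing of order two.

The edges $c_jv_j$ and the segments of $P_{\pi(j)}$ between $v_j$ and $c_{\pi(j)}$, for $j=1,\dots,l$, form a cycle with at least $2l\ge4$ nodes. □

COROLLARY 6.1.

1. *A symmetric mesh with no cycle of length at least four has no crossing. If $U=Y=V$, the converse holds.*
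2. *The existence of a crossing can be decided in polynomial time for symmetric meshes. For general meshes it is NP–complete.*

*Proof.* The first assertion is contained in Theorem 6.1. Conversely, four nodes $c,a,c',b$ in this order on a cycle give a crossing from $\{c,c'\}$ to $\{a,b\}$.

For symmetric meshes, Theorem 6.1 reduces the decision to polynomially many instances of the undirected two disjoint paths problem, which is solvable in polynomial time [17]. The directed version, which asks for disjoint paths $s_1\to t_1$ and $s_2\to t_2$, is NP–complete [12]. Given an instance, add new nodes $U=\{c,c'\}$ and $Y=\{a,b\}$, with the arcs $c\to s_1$, $c'\to s_2$, $t_1\to a$, $t_2\to b$, $c\to b$, and $c'\to a$. The resulting mesh has a crossing exactly when the two paths exist. Membership in NP is clear. □

Call a mesh *separated planar* if its underlying undirected graph can be embedded in a closed disc with $U$ and $Y$ on two disjoint arcs of the boundary. In such a mesh the ends of a linkage determine its bijection, so there is no crossing.

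Theorems 3.1 and 3.2 therefore apply to the five–point scheme on a rectangle, with controls along one side and state bounds along the rest of the boundary. They also apply to the implicit Euler scheme for a monotone semilinear heat equation on a rod. There the control acts on the first node at all times, and the state may be bounded at the last node at all times and at all uncontrolled nodes at the final time.

The next theorem is a converse. A matrix is *totally nonnegative* if all its minors are nonnegative.

THEOREM 6.2. *Let the mesh be symmetric and 2–connected, with $U\cap Y=\emptyset$ and $|U|,|Y|\ge2$. The following statements are equivalent.*

1. *The mesh has no crossing.*
2. *The sets $U$ and $Y$ can be ordered so that every linkage preserves the order.*
3. *The sets $U$ and $Y$ can be ordered so that $\big(-C_y(x)^{-1}C_u(x)\big)_Y$ is totally nonnegative for every admissible $C$ and every $x$.*

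*Suppose in addition that, whenever at most three nodes are deleted, every remaining component contains a node of $U\cup Y$. Then these statements hold if and only if the mesh is separated planar.*

The proof uses three facts about graphs. An $X$–$X'$ path is a path that meets $X$ only in its first node and $X'$ only in its last.

**(F1)** In a 2–connected graph, any two sets $X,X'$ with at least two nodes each are joined by two disjoint $X$–$X'$ paths, by Menger's theorem [8]. Given a third $X$–$X'$ path, one of the two can be rerouted to start where the third starts, while staying disjoint from the other. To do this, follow the third path until it first meets one of the two, and continue along that one. If it meets neither, use it whole. The same holds for last nodes in place of first nodes.

**(F2)** For distinct nodes $a,b$ of a 2–connected graph, the nodes can be listed from $a$ to $b$ so that every initial segment and every final segment induces a connected subgraph [14].

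**(F3)** Let $\Omega$ be a cyclically ordered set of nodes such that, after the deletion of at most three nodes, every remaining component meets $\Omega$. Then either there are two disjoint paths whose four ends lie in $\Omega$ and alternate in the cyclic order, or the graph can be embedded in a disc with $\Omega$ on the boundary in this order. This is the two paths theorem in the form given in [15].

*Proof of Theorem 6.2.* Statement 2 implies statement 3 by Lemma 2.1. Statement 3 implies statement 1 because, in the presence of a crossing, the function $\Delta$ in the proof of Lemma 4.1 takes both signs at positive weights. We prove in four steps that statement 1 implies statement 2.

*Step 1: each pair of states orders the controls.* For distinct $c,c'\in U$ and distinct $a,b\in Y$, write $c<_{ab}c'$ if there are disjoint paths from $c$ to $a$ and from $c'$ to $b$. By (F1) and the absence of crossings, exactly one of $c<_{ab}c'$ and $c'<_{ab}c$ holds.

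Let $S$ be the inverse of the left block of an admissible matrix. By Lemma 2.1, $S$ is positive and

$$
c<_{ab}c'\iff S_{ac}S_{bc'}>S_{ac'}S_{bc}.
\tag{6.1}
$$

So $<_{ab}$ is a linear order on $U$, and $<_{ba}$ is its reverse. In the same way, each pair of controls defines a linear order on $Y$.

*Step 2: the middle of three controls.* Let $c,c',c''\in U$ be distinct. We claim:

> **(A)** If some path from $c$ to $a\in Y$ is disjoint from some path $R$ from $c'$ to $c''$, then $c$ is not the middle one of the three in any order $<_{ab}$.

Apply (F1) with $X=R\cup\{c\}$ and $X'=\{a,b\}$. We obtain two disjoint $X$–$X'$ paths, one of which starts at $c$. The other can be extended along $R$ to start at $c'$, or at $c''$. So $c$ precedes both or follows both, which proves (A).

Now suppose that $c$ is the first of the three in $<_{ab}$. The list in (F2) induces the order $<_{ab}$ on $U$, since cutting it between two controls yields the required disjoint paths. Cutting it just after $c$ gives the paths in the hypothesis of (A). Hence:

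> **(B)** If $c$ is the first of the three in $<_{ab}$, then it is not the middle one in any order $<_{ab'}$.

*Step 3: the middle does not depend on the pair of states.* Suppose that it does, for some three controls. Then there are $a_1,a_2,a_3\in Y$ such that the orders $<_{12}$ and $<_{13}$ have different middles, where $<_{ij}$ abbreviates $<_{a_ia_j}$. Name the controls so that $c_1<_{12}c_3<_{12}c_2$.

In $<_{13}$, the middle is not $c_3$ by assumption, and it is not $c_1$ by (B). Also by (B), $c_3$ is not first. Thus $c_1<_{13}c_2<_{13}c_3$. Since $c_2$ is first in $<_{21}$ and $c_3$ is first in $<_{31}$, (B) shows that the middle in $<_{23}$ is $c_1$. It also shows that $c_3$ is not first in $<_{23}$, because $c_3$ is the middle in $<_{21}$. Altogether,

$$
c_i<_{ij}c_l\qquad\text{whenever } j\ne i\text{ and }l\ne i .
\tag{6.2}
$$

By (6.1) and (6.2), the adjugate of the $3\times3$ matrix $(S_{a_ic_j})$ has positive diagonal entries and negative off–diagonal entries. It cannot have rank one, since the product of its entries $(1,2)$, $(2,3)$, $(3,1)$ would then equal the product of its diagonal entries. So $(S_{a_ic_j})$ is nonsingular, and Lemma 2.1 gives a linkage from $\{c_1,c_2,c_3\}$ to $\{a_1,a_2,a_3\}$. By (6.2) and the absence of crossings, it consists of paths $P_i$ from $c_i$ to $a_i$. Each has at least two nodes because $U\cap Y=\emptyset$.

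The mesh is connected. So one of the three paths is joined to each of the other two by a path whose inner nodes avoid all three. Since (6.2) is symmetric in the indices, we may assume that it is $P_1$. Take two disjoint $P_1$–$(P_2\cup P_3)$ paths. If both end on the same $P_j$, reroute one of them by (F1). Then one ends on $P_2$ and the other on $P_3$.

Let the one that starts nearer to $c_1$ along $P_1$ end on $P_j$, and let the other end on $P_l$. We obtain disjoint paths from $c_1$ to $a_j$ and from $c_l$ to $a_1$. So $c_l<_{1j}c_1$, which contradicts (6.2).

*Step 4: the two orders.* Linear orders that have the same middle in every triple are equal or reverse to each other. Fix one of the orders $<_{ab}$ and call it $<$. For $a,b\in Y$, write $a<b$ if $<_{ab}$ equals $<$. For any fixed controls $c<c'$, this is the linear order that they define on $Y$ in Step 1. Every linkage with two paths preserves these orders, and therefore so does every linkage. This proves statement 2.

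It remains to derive planarity under the additional assumption. Order $\Omega=U\cup Y$ cyclically by listing $U$ in increasing order and then $Y$ in decreasing order. By (F3), it suffices to exclude two disjoint paths with alternating ends.

If exactly two ends lie in $U$, the paths form a linkage that reverses the order, which is impossible. If exactly three ends lie in $U$, the middle one is joined to $Y$ and the other two are joined to each other, which contradicts (A). Suppose that all four ends $c_1<c_2<c_3<c_4$ lie in $U$, and take a shortest path from a node $a\in Y$ to the union of the two paths. It lets us join $c_2$ to $a$ while avoiding the path from $c_1$ to $c_3$, or join $c_3$ to $a$ while avoiding the path from $c_2$ to $c_4$. Either contradicts (A). The remaining cases follow by exchanging the roles of $U$ and $Y$. □

**7. Summary.** For state equations satisfying Assumptions 2.1, we have characterized the meshes on which the KKT constraint qualifications always hold. The same condition, the absence of a crossing, characterizes each of the properties P1–P6 and the boundedness of the Newton steps in Theorem 5.1. In particular, a mesh guarantees multipliers at all local minimizers if and only if it guarantees connected feasible sets. For symmetric meshes the condition can be tested in polynomial time. Under the hypotheses of Theorem 6.2, total nonnegativity and planarity are necessary for it as well as sufficient.

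The characterization concerns the whole class of admissible equations on a mesh. A particular equation, such as a linear one, can behave well on a mesh with a crossing. The bound in Theorem 5.1 may depend on the mesh, and it does not by itself imply convergence of the algorithms. We have not determined which meshes guarantee the second–order necessary condition for at least one multiplier, rather than for all of them. We also leave open whether Theorem 3.2 has a counterpart for planar boundary control problems in function space.
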